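# A SHORT PROOF OF THE LIMIT THEOREM FOR SCREENING TREATMENT BY COVARIATE INTERACTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Qian, Chakraborty, Maiti and Cheung test for treatment by covariate interactions using the slope of the best-fitting marginal regression. Their main theorem gives the non-regular limit distribution of this slope. We prove it in two short steps: an exact residual identity for the marginal slopes, and a continuity argument for the selection. The same steps give the $m$-out-of-$n$ bootstrap, sequential and doubly robust versions. The identity also shows how the Donsker condition in the theorem has to be understood. It should apply to the products of the nuisance function with the regressors. Imposing it on the nuisance function alone is enough for bounded covariates, but we show by example that under this reading the theorem is false in general.

*Key words and phrases:* Donsker class; Marginal screening; $m$-out-of-$n$ bootstrap; Non-regular asymptotics; Partial regression.

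## 1. Introduction

To tailor a treatment to individual patients, one must know which baseline characteristics modify its effect. With many candidates, it is natural to fit one interaction at a time and test the strongest. The calibration of such a test has to allow for the selection.

McKeague and Qian (2015) solved this problem for marginal linear regression. They showed that the limit law of the selected slope changes abruptly at the null hypothesis. Luedtke and van der Laan (2018) and Kuchibhotla (2018) give other approaches to inference in marginal screening. Qian, Chakraborty, Maiti and Cheung (2021), hereafter QCMC, treated interactions with treatment, where the centering of the covariates is weighted and a nuisance function is estimated. Their Theorem 1 gives the limit law, and their Theorems 2–4 extend it to the bootstrap, to later steps of forward selection, and to observational data. We follow the statements and numbering of the arXiv text.

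In this paper we give a short proof of that limit law. We write the outcome as its population fit plus a residual, multiply by the *sample*-orthogonalized regressor, and average. The result is an exact identity whose leading term is the required influence function. There is no separate linearization of numerators, denominators or centering constants, and no asymptotic analysis of residual sums of squares. The proof uses the law of large numbers, the central limit theorem, the continuous mapping theorem, and the equicontinuity of a Donsker class.

The ingredients are not new. A joint normal limit followed by continuous mapping through an argmax is the plan of McKeague and Qian (2015). The algebra is partial regression (Frisch and Waugh 1933; Lovell 1963), and the use of projection residuals in misspecified models is familiar from White (1980). The role of homogeneity at the null is known from the directional delta method (Dümbgen 1993; Fang and Santos 2019), although we do not need that theory. Our contribution is the short derivation. The proofs of QCMC are in a supplement that we have not consulted, so we make no line-by-line comparison with them.

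One hypothesis needs care. QCMC ask that the nuisance estimate come from a Donsker class, but it enters the statistic multiplied by the covariates. We therefore apply the condition to these products. Proposition 1 shows that this adds nothing for bounded covariates or linear nuisance models. It also shows that the theorem is false, and so has no proof, if the condition is applied only to the nuisance class itself.

Section 2 states the main theorem, examines the Donsker condition and treats the bootstrap. Sections 3 and 4 cover the sequential and doubly robust tests, and Section 5 is a brief discussion. All proofs are in the Supplementary Materials at the end of the paper. The main theorem needs only Section S1.

## 2. Marginal Screening in Randomized Trials

### 2.1 The selected slope

We observe $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. Write $Pf$ for an expectation, with any estimated function held fixed. Let $\mathbb P_nf$ be the sample average and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$. Classes of functions are assumed to satisfy the customary measurability conditions.

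The propensity score $q_0(X)=P(A=1\mid X)$ is known, and $W=A-q_0(X)$ satisfies $E(W\mid X)=0$. The model is
$$
Y=h_0(X)+(\alpha_0+X^{\mathsf T}\beta_0)A+\epsilon, \tag{2.1}
$$
where $h_0(X)=E(Y\mid X,A=0)$. The null hypothesis is $\beta_0=0$.

For each $k$, regress $Y-E(Y\mid X)$ on $(W,WX_k)$ by least squares under $P$, and let $\theta_k$ be the coefficient of $WX_k$. Let $k_0$ be the index with the smallest mean squared residual, and put $\theta_0=\theta_{k_0}$. Replacing $P$ by $\mathbb P_n$ and $E(Y\mid X)$ by an estimate $\hat\phi_n(X)$ defines $\hat\theta_k$, $\hat k_n$ and $\hat\theta_n=\hat\theta_{\hat k_n}$. Ties go to the smallest index.

The orthogonalized regressors are
$$
S_k=W\Big\{X_k-\frac{P(W^2X_k)}{PW^2}\Big\},\qquad
\hat S_k=W\Big\{X_k-\frac{\mathbb P_n(W^2X_k)}{\mathbb P_nW^2}\Big\}.
$$
Thus $S_k$ is the $WX_k'$ of QCMC. Put $V_k=PS_k^2$ and $\hat V_k=\mathbb P_n\hat S_k^2$. For $\theta_k$ to be defined we need $V_k>0$. With $\tilde\phi$ denoting the limit of $\hat\phi_n$, let
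$$
e_k=Y-\tilde\phi-\frac{P[W(Y-\tilde\phi)]}{PW^2}\,W-\frac{P[S_k(Y-\tilde\phi)]}{V_k}\,S_k. \tag{2.2}
$$

**Theorem 1** (QCMC). *In model (2.1), suppose that*

*i) $EX_k^4<\infty$ for every $k$;*

*ii) $E\epsilon=0$, $E\epsilon^2<\infty$, $E(\epsilon W)=0$ and $E(\epsilon WX)=0$;*

*iii) $P(\hat\phi_n-\tilde\phi)^4=o_P(1)$ for some $\tilde\phi(X)\in L_4(P)$, and with probability tending to one $\hat\phi_n$ lies in a class $\mathcal F$ such that $g\mathcal F=\{g\phi:\phi\in\mathcal F\}$ is $P$-Donsker for $g=W,WX_1,\dots,WX_p$.*

*Let $k_0$ be unique if $\beta_0\ne0$, and let $(S_ke_k)_{k\le p}$ have a finite covariance matrix $\Sigma$. Then*
$$
n^{1/2}(\hat\theta_n-\theta_0)\xrightarrow{d}\frac{Z_{k_0}}{V_{k_0}}\,1_{\beta_0\ne0}+\frac{Z_K}{V_K}\,1_{\beta_0=0}, \tag{2.3}
$$
*where $Z\sim N(0,\Sigma)$ and $K=\arg\max_kZ_k^2/V_k$.*

**Remark 1.** Formula (2.3) presupposes that the null limit is well defined, that is, that almost surely all maximizers $K$ give the same value of $Z_K/V_K$. We understand every theorem below in this way. The matrix $\Sigma$ may be singular.

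This is a mild requirement. A tie has positive probability only if $Z_j/V_j^{1/2}=\pm Z_k/V_k^{1/2}$ almost surely, with a fixed sign, for some $j<k$. Under the null, $e_k$ does not depend on $k$. If it is almost surely nonzero, such a tie forces $S_j$ and $S_k$ to be proportional. Index $k$ is then never selected and can be deleted.

### 2.2 The Donsker condition

The next result relates iii) to the requirement that $\mathcal F$ itself be Donsker.

**Proposition 1.** *Let iii′) be condition iii) with $\mathcal F$, rather than the classes $g\mathcal F$, required to be $P$-Donsker.*

*(a) Conditions i) and iii′) imply iii) in each of the following cases:*

- *$X$ is bounded;*
- *$\mathcal F$ lies in a finite-dimensional linear space;*
- *$\mathcal F$ has a finite bracketing entropy integral in $L_4(P)$;*
- *$\mathcal F$ has a finite uniform entropy integral relative to an envelope in $L_4(P)$.*

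*(b) There is a trial with $p=1$, $\beta_0=0$, $|Y|\le1$ and $0<\Sigma<\infty$ that satisfies i), ii) and iii′), but in which $n^{1/2}\hat\theta_n$ is not bounded in probability.*

**Remark 2.** Part (a) covers the sample mean and ordinary or penalized linear regression. The estimator in part (b) is simply the mean outcome at each covariate value.

**Remark 3.** The proof of Theorem 1 uses iii) only to obtain
$$
\mathbb P_n[\hat S_k(\hat\phi_n-\tilde\phi)]=o_P(n^{-1/2}).
$$
By identity (S.2) below, this relation is necessary and sufficient for $\hat\theta_k$ to have influence function $S_ke_k/V_k$. The proof therefore applies to every nuisance estimator for which the influence functions underlying $\Sigma$ are correct.

### 2.3 Resampling $m$ out of $n$

Draw $m$ observations with replacement from the data, and mark quantities computed from them with a star. We require that
$$
m\to\infty,\qquad m=O(n),\qquad\text{and } m=o(n)\text{ if the null hypothesis holds.} \tag{2.4}
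$$
The nuisance estimate may be held fixed at $\hat\phi_n$. If it is refitted, we understand iii) to cover the refitted estimate too, with the same $\tilde\phi$, under the joint law of the data and the resample.

**Theorem 2** (QCMC). *Under the conditions of Theorem 1 and (2.4), the law of $m^{1/2}(\hat\theta_m^*-\hat\theta_n)$ given the data converges weakly, in probability, to the limit law in (2.3).*

## 3. Later Steps of the Sequential Test

Fix a set $J$ of covariates already selected. The null hypothesis is now $\beta_{0,J^C}=0$. Put $\tilde X_J=(1,X_J^{\mathsf T})^{\mathsf T}$ and $D=W\tilde X_J$, with $P(DD^{\mathsf T})$ invertible.

Define $\theta_k'$, $k_0'$, $\theta_0'$ and $\hat\theta_n'$ as in Section 2.1, using the regressors $(D,WX_k)$ for $k\in J^C$. In this section $S_k$ is the residual from projecting $WX_k$ on $D$, and $V_k=PS_k^2>0$. In place of (2.2), let
$$
e_k=Y-\tilde\phi-D^{\mathsf T}[P(DD^{\mathsf T})]^{-1}P[D(Y-\tilde\phi)]-\frac{P[S_k(Y-\tilde\phi)]}{V_k}\,S_k .
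$$

**Theorem 3** (QCMC). *Suppose that i)–iii) hold, that $k_0'$ is unique if $\beta_{0,J^C}\ne0$, and that $(S_ke_k)_{k\in J^C}$ has a finite covariance matrix $\Sigma$. Then*
$$
n^{1/2}(\hat\theta_n'-\theta_0')\xrightarrow{d}\frac{Z_{k_0'}}{V_{k_0'}}\,1_{\beta_{0,J^C}\ne0}+\frac{Z_K}{V_K}\,1_{\beta_{0,J^C}=0},
$$
*where $Z\sim N(0,\Sigma)$ and $K=\arg\max_{k\in J^C}Z_k^2/V_k$. With resampling as in Section 2.3, $m^{1/2}(\hat\theta_m'^*-\hat\theta_n')$ has the same limit given the data, in probability.*

## 4. The Doubly Robust Version

When $q_0$ is unknown, QCMC use G-estimation (Robins 1994). Let $\hat q_n$ and $\hat h_n$ estimate $q_0$ and $h_0$, with limits $\tilde q$ and $\tilde h$, where $0\le\tilde q\le1$. Put $\tilde W=A-\tilde q$ and $\hat W=A-\hat q_n$, and let $M=P(A\tilde W\tilde X_J\tilde X_J^{\mathsf T})$ be invertible. For $k\in J^C$ define
$$
L_k=X_k-\tilde X_J^{\mathsf T}M^{-1}P(A\tilde W\tilde X_JX_k),\qquad V_k=P(A\tilde WL_k^2)>0,
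$$
$$
\psi_k=\frac{P[\tilde WL_k(Y-\tilde h)]}{V_k},\qquad
e_k=Y-\tilde h-A\tilde X_J^{\mathsf T}M^{-1}P[\tilde W\tilde X_J(Y-\tilde h)]-\psi_kAL_k. \tag{4.1}
$$
Let $k_0^o$ maximize $V_k\psi_k^2$, and put $\psi_0=\psi_{k_0^o}$. The estimates $\hat L_k$, $\hat V_k$, $\hat\psi_k$ and $\hat\psi_n$ use $(\mathbb P_n,\hat W,\hat h_n)$ in place of $(P,\tilde W,\tilde h)$.

**Theorem 4** (QCMC). *Under model (2.1) and Assumptions (A1)–(A5) of Appendix A,*
$$
n^{1/2}(\hat\psi_n-\psi_0)\xrightarrow{d}\frac{\tilde Z_{k_0^o}}{V_{k_0^o}}\,1_{\beta_{0,J^C}\ne0}+\frac{\tilde Z_K}{V_K}\,1_{\beta_{0,J^C}=0},
$$
*where $\tilde Z$ is given by (A.1) and $K=\arg\max_{k\in J^C}\tilde Z_k^2/V_k$. If (A6) and (2.4) also hold, then $m^{1/2}(\hat\psi_m^*-\hat\psi_n)$ has the same limit given the data, in probability.*

## 5. Discussion

In all four theorems the vector of marginal slopes is asymptotically normal, under the null and the alternative alike. The non-regularity comes from the selection map. Near an alternative with a unique best covariate, this map is a coordinate projection. At the null it is only positively homogeneous. The condition $m=o(n)$ makes the original slopes negligible on the bootstrap scale, so that homogeneity can be used for the resample too. Like the results of QCMC, ours concern fixed $p$, fixed $P$ and a fixed set $J$.

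## Appendix A. Assumptions for Theorem 4

The following are the assumptions of QCMC. We make explicit two points that their statement leaves open. First, the remainders in (A2) and (A6) are uniform over the covariate values in the sample and the resample, respectively. Second, $(1+\|X\|)(Y-\tilde h)$ and the functions whose expectations appear in (A.1) are integrable.

**(A1)** $EX_k^4<\infty$ for every $k$.

**(A2)** There are square-integrable row vectors $\Delta_h(X)$, $\Delta_q(X)$ and random vectors $\hat\xi_h$, $\hat\xi_q$ such that
$$
n^{1/2}(\hat h_n-\tilde h)=\Delta_h\hat\xi_h+o_P(1),\qquad n^{1/2}(\hat q_n-\tilde q)=\Delta_q\hat\xi_q+o_P(1).
$$
Moreover, $(\{\mathbb G_n(\tilde WL_ke_k)\}_k,\hat\xi_h,\hat\xi_q)$ converges in law to a centered normal vector $(\{Z_k^o\}_k,\xi_h,\xi_q)$.

**(A3)** Condition ii) holds with $\tilde W$ in place of $W$.

**(A4)** If $\beta_{0,J^C}\ne0$, the maximizer $k_0^o$ is unique.

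**(A5)** Either $\tilde q=q_0$ almost surely, or $\tilde h=h_0$ almost surely.

**(A6)** Given the data, in probability,
$$
m^{1/2}(\hat h_m^*-\hat h_n)=\Delta_h\hat\xi_h^*+o_P(1),\qquad m^{1/2}(\hat q_m^*-\hat q_n)=\Delta_q\hat\xi_q^*+o_P(1),
$$
and $(\{\mathbb G_m^*(\tilde WL_ke_k)\}_k,\hat\xi_h^*,\hat\xi_q^*)$ has the limit in (A2). Here $\mathbb G_m^*=m^{1/2}(\mathbb P_m^*-\mathbb P_n)$.

The normal vector in Theorem 4 has components
$$
\tilde Z_k=Z_k^o-P(\tilde WL_k\Delta_h)\,\xi_h-P(L_ke_k\Delta_q)\,\xi_q. \tag{A.1}
$$

## Supplementary Materials

We use the standard equicontinuity property of a Donsker class $\mathcal H$ (van der Vaart 1998, Lemma 19.24): if $\hat f_n\in\mathcal H$ with probability tending to one, $f\in L_2(P)$ and $P(\hat f_n-f)^2=o_P(1)$, then $\mathbb G_n(\hat f_n-f)=o_P(1)$. Identities below hold on the event, of probability tending to one, that the sample denominators are invertible.

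### S1. Proof of Theorem 1

*Step 1: the marginal slopes.* Since $P(WS_k)=0$ and $E(W\mid X)=0$, we have $\theta_k=P[S_k(Y-\tilde\phi)]/V_k$. Hence (2.2) says that, for a constant $b$,
$$
Y-\tilde\phi=bW+\theta_kS_k+e_k,\qquad P(We_k)=P(S_ke_k)=0. \tag{S.1}
$$
In the sample, $\hat S_k=S_k-\hat a_kW$, where $\hat a_k=\mathbb P_n(WS_k)/\mathbb P_nW^2=O_P(n^{-1/2})$. Consequently
$$
\mathbb P_n(\hat S_kW)=0,\qquad \mathbb P_n(\hat S_kS_k)=\hat V_k\xrightarrow{P}V_k,\qquad \hat V_k\hat\theta_k=\mathbb P_n[\hat S_k(Y-\hat\phi_n)].
$$
Multiplying (S.1) by $\hat S_k$ and averaging gives the exact identity
$$
\hat V_k(\hat\theta_k-\theta_k)=\mathbb P_n(S_ke_k)-\hat a_k\,\mathbb P_n(We_k)-\mathbb P_n(\hat S_k\delta_n),\qquad \delta_n=\hat\phi_n-\tilde\phi. \tag{S.2}
$$

The second term on the right is $o_P(n^{-1/2})$ by the law of large numbers. So is the third. Indeed, $\hat S_k$ is a combination of $g=W$ and $g=WX_k$ with $O_P(1)$ coefficients. For either $g$, we have $P(g\delta_n)=0$ and $P(g\delta_n)^2\le(Pg^4\,P\delta_n^4)^{1/2}=o_P(1)$, so equicontinuity gives $n^{1/2}\mathbb P_n(g\delta_n)=o_P(1)$. By the central limit theorem, jointly in $k$,
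$$
n^{1/2}(\hat\theta_k-\theta_k)=n^{1/2}\mathbb P_n(S_ke_k)/V_k+o_P(1)\xrightarrow{d}Z_k/V_k. \tag{S.3}
$$

*Step 2: the selection.* By Pythagoras' theorem, adding $WX_k$ to the regression on $W$ lowers the mean squared residual by $V_k\theta_k^2$ in the population and by $\hat V_k\hat\theta_k^2$ in the sample. So $k_0$ and $\hat k_n$ maximize these quantities.

For $t,v\in\mathbb R^p$, let $\tau(t,v)=t_k$, where $k$ is the first maximizer of $v_kt_k^2$. Writing vectors in boldface, we have $\hat\theta_n=\tau(\hat{\boldsymbol\theta},\hat{\mathbf V})$. Because strict inequalities persist,
$$
\text{every maximizer at a point sufficiently near }(t,v)\text{ is a maximizer at }(t,v). \tag{S.4}
$$

If $\beta_0\ne0$, apply (S.4) at $(\boldsymbol\theta,\mathbf V)$. Then $\hat k_n=k_0$ with probability tending to one, and (S.3) gives the result.

If $\beta_0=0$, each term of $Y-E(Y\mid X)=\alpha_0W+\epsilon-E(\epsilon\mid X)$ is orthogonal to every $S_k$, so $\boldsymbol\theta=0$. Rescaling $t$ does not change the maximizers, and therefore
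$$
n^{1/2}(\hat\theta_n-\theta_0)=\tau(n^{1/2}\hat{\boldsymbol\theta},\hat{\mathbf V}).
$$
By (S.4), $\tau$ is continuous wherever all maximizers have the same $t_k$. The point $((Z_k/V_k)_k,\mathbf V)$ almost surely has this property (Remark 1), and there $\tau=Z_K/V_K$. The result follows from (S.3) and the continuous mapping theorem. ∎

### S2. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* We use the bootstrap central limit theorem (van der Vaart and Wellner 1996, Theorem 3.6.3): on a Donsker class, as $m,n\to\infty$, the process $\mathbb G_m^*=m^{1/2}(\mathbb P_m^*-\mathbb P_n)$ converges given the data, in probability, to the same tight Gaussian limit as $\mathbb G_n$.

Work under the joint law of the data and the resample. By Markov's inequality, a term that is $o_P(1)$ under this law is also negligible given the data, in probability. Since $m=O(n)$, the process
$$
m^{1/2}(\mathbb P_m^*-P)=\mathbb G_m^*+(m/n)^{1/2}\,\mathbb G_n
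$$
is $O_P(1)$ at each square-integrable function, and is asymptotically equicontinuous on each Donsker class. Since $E\,\mathbb P_m^*|f|=P|f|$, truncation also gives $\mathbb P_m^*f\xrightarrow{P}Pf$ for integrable $f$.

These three properties are all that Step 1 needed for the expansion in (S.3). Hence $\hat V_k^*\xrightarrow{P}V_k$ and
$$
m^{1/2}(\hat\theta_k^*-\theta_k)=m^{1/2}\mathbb P_m^*(S_ke_k)/V_k+o_P(1).
$$
Subtracting $(m/n)^{1/2}$ times the expansion in (S.3) gives
$$
m^{1/2}(\hat\theta_k^*-\hat\theta_k)=\mathbb G_m^*(S_ke_k)/V_k+o_P(1). \tag{S.5}
$$
Given the data, this vector has limit $(Z_k/V_k)_k$.

Under the alternative, (S.4) shows that both samples select $k_0$ with probability tending to one, and (S.5) gives the result. Under the null, $m=o(n)$ gives $m^{1/2}\hat{\boldsymbol\theta}=o_P(1)$. Thus $m^{1/2}\hat{\boldsymbol\theta}^*$ has conditional limit $(Z_k/V_k)_k$, and
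$$
m^{1/2}(\hat\theta_m^*-\hat\theta_n)=\tau(m^{1/2}\hat{\boldsymbol\theta}^*,\hat{\mathbf V}^*)+o_P(1).
$$
Every subsequence has a further subsequence along which the conditional laws converge almost surely. The continuous mapping theorem, applied along it, completes the proof. ∎

*Proof of Theorem 3.* In (S.1), replace $bW$ by $b^{\mathsf T}D$; now $P(De_k)=0$. We have $\hat S_k=S_k-\hat a_k^{\mathsf T}D$, where
$$
\hat a_k=[\mathbb P_n(DD^{\mathsf T})]^{-1}\mathbb P_n(DS_k)=O_P(n^{-1/2}),
$$
because $DS_k$ is centered and, by i), square integrable. Identity (S.2) holds with second term $\hat a_k^{\mathsf T}\mathbb P_n(De_k)$. Also, $\hat S_k$ is a combination of $W,WX_1,\dots,WX_p$ with $O_P(1)$ coefficients. So (S.3) holds for the new slopes.

If $\beta_{0,J^C}=0$, then $Y-E(Y\mid X)$ is a linear function of $D$ plus $\epsilon-E(\epsilon\mid X)$, so every $\theta_k'$ vanishes. Step 2 and the proof of Theorem 2 now apply with $D$ in place of $W$. ∎

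### S3. Proof of Theorem 4

Put $\delta_h=\hat h_n-\tilde h$ and $\delta_q=\hat q_n-\tilde q$. Let $(\delta,\Delta,\hat\xi)$ carry either subscript. Square integrability gives $nP(\|\Delta\|>\varepsilon n^{1/2})\to0$ for every $\varepsilon>0$. By (A2), a union bound and the law of large numbers,
$$
\max_{\text{sample}}|\delta|=o_P(1),\qquad n^{1/2}\mathbb P_n|f\delta|=O_P(1),\qquad n^{1/2}\mathbb P_n(f\delta)=P(f\Delta)\hat\xi+o_P(1), \tag{S.6}
$$
whenever $f$ and $f\Delta$ are integrable.

We have $\hat L_k=L_k-\hat a_k^{\mathsf T}\tilde X_J$, where
$$
\hat a_k=[\mathbb P_n(A\hat W\tilde X_J\tilde X_J^{\mathsf T})]^{-1}\mathbb P_n(A\hat W\tilde X_JL_k).
$$
Here $\hat W=\tilde W-\delta_q$, and $A\tilde W\tilde X_JL_k$ is centered and square integrable. So (S.6) gives $\hat a_k=O_P(n^{-1/2})$ and $\hat V_k\xrightarrow{P}V_k$. Multiplying the definition of $e_k$ in (4.1) by $\hat W\hat L_k$ and averaging yields
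$$
\hat V_k(\hat\psi_k-\psi_k)=\mathbb P_n[(\tilde W-\delta_q)L_k(e_k-\delta_h)]-\hat a_k^{\mathsf T}\,\mathbb P_n[\hat W\tilde X_J(e_k-\delta_h)].
$$
By (S.6), the last average tends in probability to $P(\tilde W\tilde X_Je_k)=0$, and $\mathbb P_n(L_k\delta_q\delta_h)=o_P(n^{-1/2})$. Since $P(\tilde WL_ke_k)=0$, it follows that
$$
n^{1/2}V_k(\hat\psi_k-\psi_k)=\mathbb G_n(\tilde WL_ke_k)-P(\tilde WL_k\Delta_h)\hat\xi_h-P(L_ke_k\Delta_q)\hat\xi_q+o_P(1). \tag{S.7}
$$
The right side converges in law to $\tilde Z_k$, jointly in $k$.

If $\beta_{0,J^C}=0$, then (2.1), (A3) and (A5) give
$$
V_k\psi_k=P[(q_0-\tilde q)(h_0-\tilde h)L_k]=0.
$$
Step 2 of Section S1 now proves the first assertion.

Each resampled observation has marginal law $P$. By (A2) and (A6), relations (S.6) therefore hold for $\hat h_m^*-\tilde h$ and $\hat q_m^*-\tilde q$, with $(m,\mathbb P_m^*,\hat\xi^*+(m/n)^{1/2}\hat\xi)$ in place of $(n,\mathbb P_n,\hat\xi)$. Hence (S.7) holds with these replacements too. Subtracting $(m/n)^{1/2}$ times the original (S.7) gives
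$$
m^{1/2}V_k(\hat\psi_k^*-\hat\psi_k)=\mathbb G_m^*(\tilde WL_ke_k)-P(\tilde WL_k\Delta_h)\hat\xi_h^*-P(L_ke_k\Delta_q)\hat\xi_q^*+o_P(1).
$$
By (A6), this vector has conditional limit $\tilde Z$. The last paragraph of the proof of Theorem 2 completes the argument. ∎

### S4. Proof of Proposition 1

*(a)* Restrict $\mathcal F$ to its members with $P(\phi-\tilde\phi)^4\le1$. This subclass still contains $\hat\phi_n$ with probability tending to one. Let $g$ be $W$ or $WX_k$, so that $g\in L_4(P)$.

If $X$ is bounded, so is $g$. Multiplication by a bounded measurable function preserves the Donsker property of a class with bounded means (van der Vaart and Wellner 1996, Example 2.10.10).

In the finite-dimensional case, $g\mathcal F$ is a bounded subset of a finite-dimensional subspace of $L_2(P)$. It is Donsker by the multivariate central limit theorem.

Multiplication by $g$ maps an $L_4$ bracket of size $\varepsilon$ into an $L_2$ bracket of size at most $\|g\|_4\varepsilon$. For any $Q$, the $L_2(Q)$ distances in $g\mathcal F$ are the $L_2(g^2\,dQ)$ distances in $\mathcal F$. In the last two cases, therefore, $g\mathcal F$ has a finite $L_2$ bracketing integral, or a finite uniform entropy integral and a square-integrable envelope. Either property makes it Donsker (van der Vaart 1998, Theorems 19.5 and 19.14).

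*(b)* Let $X$ take the value $x_j=j^{1/3}$ with probability $p_j=cj^{-5/2}$ for $j\ge1$. Let $W=A-1/2$ and $\epsilon$ be uniform on $\{-1/2,1/2\}$, with $X$, $W$ and $\epsilon$ independent. Put $Y=W+\epsilon$. Then $\beta_0=0$, condition ii) holds, and $EX^4=c\sum_jj^{-7/6}<\infty$.

Let $\hat\phi_n(x_j)$ be the mean outcome of the $N_j$ patients with $X=x_j$, and let it be zero if $N_j=0$. Then $|\hat\phi_n|\le1$, and $\hat\phi_n(x_j)\to0$ almost surely for each $j$. By dominated convergence, $P\hat\phi_n^4\to0$ almost surely. We may thus take $\tilde\phi=0$, which gives $\Sigma=\operatorname{Var}(X)/16$.

The class $\mathcal F$ of all functions on $\{x_j\}$ bounded by one is Donsker. Its restriction to finitely many atoms is finite-dimensional, and, uniformly in $n$,
$$
E\sup_{\phi\in\mathcal F}|\mathbb G_n(\phi1_{X>x_r})|\le\sum_{j>r}p_j^{1/2}\to0\qquad\text{as }r\to\infty.
$$
This is the easy half of the Borisov–Durst theorem (Dudley 1999, Section 7.3). Thus iii′) holds. Similarly,
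$$
E|n^{1/2}\mathbb P_n(W\hat\phi_n)|\le\sum_jE|\mathbb G_n(W1_{X=x_j})|\le\sum_jp_j^{1/2}<\infty.
$$
By (S.2), it remains to show that $n^{1/2}\mathbb P_n(WX\hat\phi_n)$ is not bounded in probability.

With bars denoting means at each observed covariate value,
$$
n\,\mathbb P_n(WX\hat\phi_n)=\sum_jx_jN_j\bar W_j^2+\sum_jx_jN_j\bar W_j\bar\epsilon_j. \tag{S.8}
$$
Let $\ell=\lceil n^{2/5}\rceil$. For $\ell<j\le2\ell$, the numbers $np_j$ are bounded away from zero and are at most $c<1$. Hence
$$
\Pr(N_j=1)=np_j(1-p_j)^{n-1}\ge\kappa
$$
for a constant $\kappa>0$.

The number of these $j$ with $N_j=1$ is at most $\ell$ and has mean at least $\kappa\ell$. It is therefore at least $\kappa\ell/2$ with probability at least $\kappa/2$. On that event, the first sum in (S.8) is at least $\kappa\ell^{4/3}/8$. Given all covariates and treatments, the second sum is symmetric about zero. Since $\ell^{4/3}\ge n^{8/15}$, we conclude that
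$$
\Pr\big\{n^{1/2}\mathbb P_n(WX\hat\phi_n)\ge\kappa n^{1/30}/8\big\}\ge\kappa/4\qquad\text{for every }n. \qquad ∎
$$
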